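# An Order Barrier for the Implicit Bias of Federated Learning Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward error analysis expands the bias of a federated method in powers of the round length $h$. Lim, Kim and Moon used it to show that SCAFFOLD removes the first-order bias of FedAvg but keeps a second-order bias, and argued that other variance reduction methods share this defect. We prove a general barrier of this kind. It covers methods that train one model by fixed or periodic linear combinations of gradient and proximal steps, with any finite memory and any message size. If such a method is stable on all convex losses, it is biased at order $h^2$ or earlier. Either its stationary point is wrong on some problem, or its convergence rates on quadratics have a relative error of at least $h^2/4$ times the variance of the client Hessians, to leading order. The constant $1/4$ is sharp. For symmetric methods with $E$ explicit local steps and bounded gain and memory, the bound holds up to $O(E^{-1/2})$. A memory parameter of order $E$ is necessary and sufficient to escape it. We also show that no stable method with stateless clients has a smaller dispersion term than FedAvg with the same stability range.

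## 1 Introduction

In federated learning, clients take several steps on their own data between communications. On non-IID data, the outcome therefore depends on how the data are split. FedSAM (Qu et al. 2022; Caldarola et al. 2022) and SCAFFOLD (Karimireddy et al. 2020) are two of many modifications of FedAvg (McMahan et al. 2017) that reduce this dependence.

Lim, Kim and Moon (2025) compared the three methods by expanding their updates in $h=E\eta$, where $E$ is the number of local steps and $\eta$ is the learning rate. At first order, the modified loss of FedAvg contains a *dispersion term* that rewards disagreement among client gradients. FedSAM removes part of this term. SCAFFOLD removes all of it, but its control variates are out of date, and a second-order bias remains. The authors argued that this is a general limitation of such control variates.

An expansion of particular algorithms cannot settle that claim. One could extrapolate the control variates, send more vectors, use a better local solver, or communicate several times per step. Such changes can reach any order: the server could simply apply a high-order Adams–Bashforth formula to the global gradient. The price there is that $h$ must be of order $1/\beta$ on $\beta$-smooth losses, so nothing is gained from local training. The real question is how much bias can be removed by a method that remains stable when rounds are long.

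We answer this question for linear methods. The argument has three steps. Stability forces the response of a method to its gradients to be an analytic function with nonnegative real part. Within a round, a client cannot tell whether the others agree with it, so the responses to agreement and to disagreement have the same instantaneous value. Harnack's inequality then turns progress on the global loss into a lower bound on the response to disagreement.

**Contributions.**

- We prove one inequality that constrains every stable linear federated method (Theorem 1).
- We show that stateless clients can cancel the dispersion term stably only if $h\le 2/\beta$. FedAvg attains the underlying bound exactly (Theorem 2).
- We prove that no unconditionally stable method removes the second-order bias, and we find the optimal constant among methods without client drift (Theorem 3 and Corollary 4).
- For explicit local steps, we determine the order of memory needed to escape the barrier (Theorems 3 and 5).

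## 2 Related Work

**Bias of federated methods.** Barrett and Dherin (2021) and Smith et al. (2021) derived modified losses for centralized training. Dandi et al. (2021) and Lim et al. (2025) studied federated analogues. The stationary bias of local updates is analyzed by Pathak and Wainwright (2020), Charles and Konečný (2020), Mangold et al. (2024) and Wang (2026). Control variates remove that bias when gradients are exact. Our lower bound concerns what remains afterwards. Khandelwal et al. (2026) observe that SCAFFOLD degrades at high sharpness, which is one reason to ask for stability over long rounds.

**Order barriers.** Dahlquist (1963) proved that A-stable linear multistep methods have order at most two, and that the trapezoidal rule has the best error constant. Our use of functions with positive real part follows his. His theorem does not cover multistage methods, which can be stable at any order. Sheng (1989), Suzuki (1991) and Goldman and Kaper (1996) proved a second-order barrier for positive combinations of products of forward subflows. Those schemes have no memory, and hence no control variates. To our knowledge, no barrier was known for splitting methods with arbitrarily many stages, arbitrary finite memory and coefficients of either sign.

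**Stability.** Our stability notion is a weak form of the nonexpansiveness used by Hardt et al. (2016) to bound generalization error. Lemma 6 below is a version, for convex losses, of the necessity of algebraic stability (Burrage and Butcher 1980; Butcher 1987). Its separation argument is standard in robust control (Megretski and Treil 1993). Theorem 3(a) adapts the observation that positive weights and high order force accurate stages (Hairer 1980).

## 3 Backward Error Analysis

### 3.1 Linear federated methods

**Notations.** There are $m\ge2$ clients with smooth losses $\mathcal L_j$ on $\mathbb R^d$, and $\mathcal L=\frac1m\sum_j\mathcal L_j$. A round contains one communication and finitely many gradient queries. Query $i$ belongs to client $j(i)$. The state $X^n$ lists the finitely many vectors stored by the server and the clients before round $n$. A *method* is a recursion

$$
Y^n=UX^n-AG^n,\qquad G_i^n=h\nabla\mathcal L_{j(i)}(Y_i^n),\qquad X^{n+1}=VX^n-BG^n. \tag{1}
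$$

The real matrices $A,B,U,V$ act on lists of vectors and do not depend on $h$, $d$ or the losses. We impose two conditions.

*Locality.* The matrix $A$ is lower triangular, $A_{ii}\ge0$, and $A_{il}=0$ whenever $j(i)\ne j(l)$. A query is a gradient call if $A_{ii}=0$ and a proximal call otherwise.

*Consistency.* The method trains one model and gives each client equal weight. Precisely, $1$ is a simple eigenvalue of $V$, with right and left eigenvectors satisfying $U\xi=\mathbf 1$ and $\psi^\top\xi=1$. The weights $b=B^\top\psi$ sum to $1/m$ over the queries of each client.

This class contains FedAvg, FedProx, FedSplit, SCAFFOLD, FedSAM with a fixed perturbation coefficient, and their variants with server momentum. The output model can be included as a query whose answer is unused.

Periodic schedules are also covered. Run one independent copy of the method in each phase of the period, and store each copy in the slot of its current phase. The result has the form (1), and we apply all definitions to it. This includes cyclic participation and several communications per step, with $h$ the time per communication.

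A method is *symmetric* if it is invariant under relabeling the clients. It is *stateless* if, in addition, every client has the same rows of $U$, so that clients know the past only through a common broadcast.

**Stability.** Let each query use its own least-squares mini-batch, so that $G_i^n=H_i^nY_i^n$ for symmetric matrices $0\preceq H_i^n\preceq SI$. The method is *$S$-stable* if

$$\limsup_n\|Y^n\|^{1/n}\le1$$

for every such sequence, dimension and initial state. It is *unconditionally stable*, written $S=\infty$, if this holds for every $S$.

Here $S$ plays the role of $h\beta$. We ask only that the iterates do not grow exponentially when all batches are convex and share a minimizer. FedAvg is $2E$-stable, since its steps are nonexpansive. FedProx and FedSplit are unconditionally stable for the same reason. The condition also matters for full-batch training. A method that violates it, and does not repeat queries, is exponentially sensitive to its initial state on fixed convex losses (Proposition 7).

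### 3.2 The response to disagreement

The transfer matrix of (1) is

$$
K(z)=A+U(zI-V)^{-1}B=\frac{\mathbf 1b^\top}{z-1}+R(z),
$$

where $R$ is analytic near $1$. Write $R_0=R(1)$, $R_1=R'(1)$ and $\langle a,a'\rangle=\sum_i b_i\overline{a_i}a_i'$.

A *contrast* is a vector $s\in\mathbb R^m$ with zero mean, extended to queries by $s_i=s_{j(i)}$. The symbol $\mathbb E$ denotes the average over all relabelings of the clients. It can be dropped for symmetric methods. For a contrast with mean square one, define

$$\varphi(z)=\mathbb E\langle s,K(z)s\rangle .$$

This function is analytic at $1$ and does not depend on the choice of $s$. Its coefficient of $z^{-n}$ measures how much a disagreement from $n$ rounds ago displaces the local models.

**Theorem 1.** *Every $S$-stable method has $b\ge0$ and satisfies*

$$
\varphi(\infty)\ge\frac12-\frac1S,\qquad \varphi(z)\ge\frac12\cdot\frac{z-1}{z+1}-\frac1S\quad\text{for all real } z\ge1. \tag{2}
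$$

All proofs are in the Appendix.

### 3.3 Backward error analysis for stateless methods

A run is *stationary* if its state is constant. For small $h$, there is a unique stationary run near a nondegenerate minimizer $\omega^*$ of $\mathcal L$. Let $\bar\omega_h=\sum_i b_iY_i$ be its mean query point.

**Theorem 2.** *Up to $O(h^2)$, the point $\mathbb E\bar\omega_h$ is the minimizer near $\omega^*$ of*

$$
\tilde{\mathcal L}(\omega)=\mathcal L(\omega)-\frac{h\varphi(1)}{2m}\sum_j\underbrace{\|\nabla\mathcal L_j(\omega)-\nabla\mathcal L(\omega)\|^2}_{\text{Dispersion term}} .
$$

*An $S$-stable method has $\varphi(1)\ge-1/S$. If it is also stateless, then $\varphi(1)\ge\frac12-\frac1S$. FedAvg attains equality with $S=2E$.*

**Limits of FedSAM.** Lim et al. found that a perturbation coefficient of about $E\eta/2$ cancels the dispersion term. Theorem 2 shows that neither this choice nor any other stateless rule can do so stably once $h>2/\beta$. That is the length of a single admissible gradient step.

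## 4 High-order Terms in the Implicit Regularizer

### 4.1 The barrier

Call a method *drift-free* if, for each contrast $s$, the entry $(R_0s)_i$ has the same value for all $i$ with $b_i\neq0$. This says that a constant disagreement among gradients does not separate the local models, which is the purpose of control variates.

We measure bias by two features of the modified flow: where it stops and how fast it gets there. Neither depends on how the method is initialized.

For the second, take $\mathcal L_j(\omega)=\frac12\omega^\top H_j\omega$ with mean Hessian $H$. Let $\lambda\ne0$ be a simple eigenvalue of $H$, with unit eigenvector $u$. One round of the method then has an eigenvalue $e^{-h\lambda_h}$, where $\lambda_h\to\lambda$ as $h\to0$. Let $\lambda_h^{\rm iid}$ be the same rate when every client has Hessian $H$.

For finite $S$ we also use the *gain* and the *memory parameter*

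$$M=1+\max_i\sum_l|(R_0)_{il}|,\qquad \Theta=1+\max_{1\le z\le2}|\varphi''(z)|.$$

If $\varphi(z)=\sum_n\varphi_nz^{-n}$, then $\Theta\le1+\sum_n n(n+1)|\varphi_n|$. Thus $\Theta$ is large only if past gradients are kept for long or are given large weights.

**Theorem 3 (Order barrier).** *Consider a method that is $S$-stable for some $S>0$.*

*(a) Suppose it is not drift-free. Then there are smooth strongly convex client losses on $\mathbb R^2$ and a constant $c_0>0$ such that, for all small $h$, every query point of the stationary run is at distance at least $c_0h^2$ from the minimizer.*

*(b) Suppose it is drift-free and $S=\infty$. Then there is a number $\gamma\ge\frac14$, depending only on the method, such that on every quadratic problem as above*

$$
\mathbb E\lambda_h=\lambda_h^{\rm iid}+\gamma h^2\lambda\cdot\frac1m\sum_j\|(H_j-H)u\|^2+O(h^3). \tag{3}
$$

*If $\gamma=\frac14$, then $\varphi(z)=\frac{z-1}{2(z+1)}$.*

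*(c) Suppose it is drift-free and symmetric, and $1\le S<\infty$. Then (3) holds with*

$$\gamma\ge\frac14-\frac{2\sqrt\Theta+5M^{3/2}}{\sqrt S}.$$

The theorem implies a barrier in the usual sense of numerical analysis. Let $\Phi_h$ be the round map, and let $\chi_h$ be the time-$h$ gradient flow of $\mathcal L$. A method has *order $p$* if, for all smooth losses, there are starting maps $\Psi_h(\omega)=\xi\otimes\omega+O(h)$ such that

$$\Phi_h\circ\Psi_h=\Psi_h\circ\chi_h+O(h^{p+1}),$$

and the output computed from $\Psi_h(\omega)$ is $\omega+O(h^p)$. These estimates are locally uniform in the $C^1$ norm.

**Corollary 4.** *No unconditionally stable method has order three. The same holds if $\chi_h$ is replaced by $E$ steps of centralized gradient descent with step $h/E$.*

**Limits of variance reduction methods.** Part (b) applies to every quadratic problem on which the client Hessians disagree along $u$. The bound on $\gamma$ does not improve with the local solver, the message size or the number of stored control variates. Since periodic schedules are covered, it also does not improve when several communications are spent on one longer step.

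### 4.2 Attaining and escaping the barrier

FedSplit (Pathak and Wainwright 2020) is the federated form of Peaceman–Rachford splitting. With a bar denoting the mean over clients, it reads

$$Y_j=a_j-\tfrac12G_j,\qquad r_j=a_j-G_j,\qquad a_j\leftarrow2\bar r-r_j .$$

We next give an explicit relative of FedSplit, built from the reflections used in wave digital filters (Fettweis 1986). Put $\alpha=1/(E+1)$ and $\theta=(1-\alpha)/(1+\alpha)$. Client $j$ holds a model $y_0$ and an anchor $a_j$. For $k=0,\dots,E-1$ it computes

$$
x_k=(1-\alpha)y_k+\alpha a_j,\quad G_k=h\nabla\mathcal L_j(x_k),\quad v_k=x_k-\alpha G_k,\quad y_{k+1}=2v_k-y_k. \tag{4}
$$

It keeps $y_E$ as its next $y_0$ and sends $r_j=\frac2E\sum_kv_k-a_j$. The new anchor is $a_j=\bar r-\theta(r_j-\bar r)$.

The *long-memory variant* evaluates the gradient at $x_k+(\frac12-\alpha^2)e_j$ instead of $x_k$. Let $\Gamma_j=\frac1E\sum_kG_k$. After each round it updates

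$$e_j\leftarrow\tfrac\alpha2(\Gamma_j-\bar\Gamma-\mu_j),\qquad\text{and then}\qquad\mu_j\leftarrow\mu_j+e_j.$$

**Theorem 5.** *These three methods are symmetric and drift-free.*

*(a) FedSplit is unconditionally stable, has order two, and has $\gamma=\frac14$.*

*(b) Method (4) is $(E+1)$-stable, with $\gamma=\frac12-\alpha^2$ and $M,\Theta=O(1)$.*

*(c) The long-memory variant is $\frac{E+1}2$-stable, with $\gamma=0$, $M=O(1)$ and $\Theta=O(E)$.*

*The implied constants do not depend on $E$ or $m$.*

**The cost of removing the second-order term.** Consider symmetric methods with bounded gain whose stability range grows like that of FedAvg, so that $S\asymp E$. By Theorem 3(a) and (c), removing both second-order biases requires $\Theta=\Omega(E)$. By Theorem 5(c), this order suffices.

## 5 Limitation and Conclusion

Our class excludes normalized or adaptive steps, random participation and nonperiodic schedules. It also excludes extrapolation between independently trained models, as in Mangold et al. (2024), which escapes Dahlquist's barrier as well. Theorem 5(c) concerns stationary points and convergence rates. None of our results concerns test accuracy.

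Stability on fixed quadratics alone would not give (3) with a positive constant. Let $T_j=I-(I+phH_j)^{-1}$, which costs one proximal call. The matrix $Z=\frac1{pm}\sum_j\sum_{k=1}^pT_j^k$ has spectrum in $[0,1]$ and equals $hH+O(h^{p+1})$. The degree-$p$ Taylor polynomial of $e^{-Z}$ is therefore stable and of order $p$ on these problems. SCAFFOLD itself meets our stability condition only for bounded $S$ as $E\to\infty$, but it obeys (3) regardless (Appendix C).

Within the class, the pattern that Lim et al. found in three algorithms is forced by stability over long rounds. Stateless clients leave a first-order bias. Control variates reduce it to second order, and no unconditionally stable method goes further.

## Appendix A. Stability and the response to disagreement

For contrasts $s,s'$ relabeled together,

$$
\mathbb E[s_js_k']=\Big(\frac1m\sum_ls_ls_l'\Big)\cdot\begin{cases}1,&j=k,\\-1/(m-1),&j\ne k.\end{cases} \tag{5}
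$$

This shows that $\varphi$ does not depend on $s$. Consistency gives $\langle\mathbf 1,s\rangle=0$, so $\varphi=\mathbb E\langle s,Rs\rangle$ near $1$.

**Lemma 6.** *For an $S$-stable method, $K$ is analytic in $|z|>1$, the weights satisfy $b\ge0$, and*

$$\operatorname{Re}\langle g,(K(z)+I/S)g\rangle\ge0\quad\text{for all complex } g \text{ and all } |z|>1. \tag{6}$$

*Proof.* Stability with zero losses shows that $UV^nB$ grows subexponentially. Hence $K(z)=A+\sum_{n\ge0}UV^nBz^{-n-1}$ is analytic in $|z|>1$ and at infinity.

Fix $\varrho>1$ such that the circle $|z|=\varrho$ avoids the spectrum of $V$. Let $\mathcal C$ be the convex cone generated by the real vectors

$$\Big(\operatorname{Re}\big[\overline{g_i}\,((K(z)+I/S)g)_i\big]\Big)_i,\qquad |z|=\varrho .$$

Suppose that $\mathcal C$ contains a vector whose entries are all negative. After rescaling the $g$'s, it is a sum of generators given by pairs $(z_l,g^l)$, $l=1,\dots,L$. In the model space $\mathbb C^L=\mathbb R^{2L}$, define sequences whose $l$-th coordinates are

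$$G^n=z_l^ng^l,\qquad X^n=-z_l^n(z_lI-V)^{-1}Bg^l,\qquad Y^n=-z_l^nK(z_l)g^l .$$

They satisfy both linear equations in (1). Negativity says that $G_i^n\cdot Y_i^n>\|G_i^n\|^2/S$ for all $i,n$. Therefore

$$H_i^n=\frac{G_i^n(G_i^n)^\top}{G_i^n\cdot Y_i^n}$$

satisfies $0\preceq H_i^n\preceq SI$ and $H_i^nY_i^n=G_i^n$. Its norm does not depend on $n$, which covers $S=\infty$. But $\|Y^n\|=\varrho^n\|Y^0\|$ and $Y^0\ne0$, contradicting stability.

So $\mathcal C$ can be separated from the open negative orthant. This gives a probability vector $\pi$ with

$$\operatorname{Re}\,g^*\operatorname{diag}(\pi)(K(z)+I/S)g\ge0$$

on $|z|=\varrho$. By the minimum principle, the inequality holds on $|z|\ge\varrho$. Let $\varrho\downarrow1$ along a sequence on which $\pi$ converges. The limit works for all $|z|>1$.

Finally, take $g$ real, multiply by $z-1$ and let $z\downarrow1$. We get $(\pi^\top g)(b^\top g)\ge0$ for every $g$, so $\pi$ and $b$ are proportional. Both sum to one, so $\pi=b$. ∎

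We record two consequences.

*Queries of weight zero can be ignored.* If $b_l=0$, the Hermitian part of $\operatorname{diag}(b)(K+I/S)$ is positive semidefinite with a zero diagonal entry. Its $l$-th column therefore vanishes, so $K_{il}\equiv R_{il}\equiv0$ whenever $b_i>0$. Such queries affect no weighted expression below.

*Positivity at $z=1$.* Let $z\to1$ along the unit circle, where $\operatorname{Re}\frac1{z-1}=-\frac12$. By continuity, (6) shows that the real symmetric form

$$
\mathcal P(a,a')=\langle a,R_0a'\rangle+\langle R_0a,a'\rangle-\langle\mathbf 1,a\rangle\langle\mathbf 1,a'\rangle+\tfrac2S\langle a,a'\rangle \tag{7}
$$

is positive semidefinite.

**Proof of Theorem 1.** By Lemma 6, the functions

$$F_+(z)=\langle\mathbf 1,K(z)\mathbf 1\rangle+1/S,\qquad F_-(z)=\varphi(z)+1/S$$

have nonnegative real part in $|z|>1$. They are real on the real axis. Harnack's inequality in the variable $1/z$ gives

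$$\frac{z-1}{z+1}F_\pm(\infty)\le F_\pm(z)\le\frac{z+1}{z-1}F_\pm(\infty),\qquad z>1.$$

Since $(z-1)F_+(z)\to1$ as $z\downarrow1$, the upper bound yields $F_+(\infty)\ge\frac12$. By locality, $A$ couples only queries of the same client, and $\mathbb Es_j^2=1$. Thus

$$\varphi(\infty)=\mathbb E\sum_{i,l}b_iA_{il}s_is_l=\langle\mathbf 1,A\mathbf 1\rangle .$$

So $F_-(\infty)=F_+(\infty)\ge\frac12$. The lower Harnack bound for $F_-$, extended to $z=1$ by continuity, gives (2). ∎

### Fixed losses

Say that a method *repeats no query* if any two distinct queries of one client, in the same round or in different rounds, occur at different points in some run with $0\prec h\nabla^2\mathcal L_j\prec SI$. The next argument is similar in spirit to that of Attia and Koren (2021) for Nesterov's method.

**Proposition 7.** *Let $S<\infty$. Suppose that a method repeats no query and is not $S$-stable. Then there is $\varrho>1$ such that, for infinitely many $n$, some fixed convex $(S/h)$-smooth client losses make the Lipschitz constant of $X^0\mapsto Y^n$ at least $\varrho^n$.*

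*Proof.* Fix $n$. A direct sum of finitely many separating runs gives one run in which each client's query points up to round $n$ are distinct. We may add coordinates to make the dimension as large as needed.

Let $y_0$ be one of these points, and let $0\prec hH'\prec SI$. Add to the client's loss the function

$$\tfrac12\,\vartheta(\varepsilon\log\|y-y_0\|)\,(y-y_0)^\top\big(H'-\nabla^2\mathcal L_j(y_0)\big)(y-y_0).$$

Here $\vartheta$ is smooth, takes values in $[0,1]$, equals $1$ on $(-\infty,-2]$ and vanishes on $[-1,\infty)$. As $\varepsilon\to0$, the support shrinks to $y_0$. On the support, the new Hessian is $(1-\vartheta)\nabla^2\mathcal L_j(y_0)+\vartheta H'+o(1)$. For small $\varepsilon$, the Hessian bounds and the run are therefore preserved, and the Hessian at $y_0$ is $H'$.

Do this at every query point. The derivative of $X^0\mapsto Y^n$ obeys (1) with the chosen Hessians as mini-batches. Choose them arbitrarily close to those of an exponentially growing example, padded with zeros. ∎

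## Appendix B. A backward error analysis on stationary runs

Write $g_i=\nabla\mathcal L_{j(i)}(Y_i)$. Since $1$ is a simple eigenvalue of $V$, stationary runs correspond to solutions $(Y,w)$ of

$$Y_i=w-h(R_0g)_i,\qquad\sum_ib_ig_i=0. \tag{8}$$

At $h=0$ these equations say $Y_i=w$ and $\nabla\mathcal L(w)=0$. The implicit function theorem gives a unique solution near $\omega^*$, smooth in $h$.

**Proof of Theorem 2.** At $\omega^*$, let $\zeta_j=\nabla\mathcal L_j$, $H=\nabla^2\mathcal L$ and $W_j=\nabla^2\mathcal L_j-H$. Both $\zeta$ and $W$ have zero mean over clients. We have $Y_i=w-h(R_0\zeta)_i+O(h^2)$. Expanding the second equation of (8) gives

$$H(\bar\omega_h-\omega^*)=h\sum_ib_iW_i(R_0\zeta)_i+O(h^2).$$

By (5), the leading term averages to $h\varphi(1)\frac1m\sum_jW_j\zeta_j$. The minimizer of $\tilde{\mathcal L}$ satisfies the same equation up to $O(h^2)$.

The bound $\varphi(1)\ge-1/S$ is (2). For a stateless method, $s^\top\operatorname{diag}(b)U=0$ for every contrast, so $\varphi\equiv\varphi(\infty)\ge\frac12-\frac1S$. For FedAvg, $\varphi\equiv\frac1E\sum_{k<E}\frac kE=\frac12-\frac1{2E}$. ∎

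**Proof of Theorem 3(a).** By Lemma 6, $b$ is a probability vector. Since the method is not drift-free, there is a contrast $s$ such that $R_0s$ has variance $\sigma^2>0$ under $b$. Near the origin, let

$$\mathcal L_j(x,y)=s_jx+\tfrac12(x^2+y^2)+\tfrac12x^2y .$$

Cut off the cubic term outside a small ball, so that the losses are globally smooth and strongly convex. The global minimizer is $0$.

Write $Y_i=(x_i,y_i)=O(h)$. The $x$-components of (8) give $x_i=w_x-h(R_0s)_i+O(h^2)$ and $\sum b_ix_i=O(h^2)$. Hence $\sum b_ix_i^2=\sigma^2h^2+O(h^3)$. The $y$-components give

$$\sum_ib_iy_i=-\tfrac12\sigma^2h^2+O(h^3),\qquad y_i=w_y-h\sum_l(R_0)_{il}\big(y_l+\tfrac12x_l^2\big).$$

The second equation shows that the $y_i$ agree up to $O(h^2)$. By the first, they are all $O(h^2)$. The second then shows that they agree up to $O(h^3)$. Thus

$$y_i=-\tfrac12\sigma^2h^2+O(h^3)\quad\text{for every } i. \tag{9}$$

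This calculation remains valid if $Y=O(h)$ and (8) holds only up to $O(h^3)$. ∎

## Appendix C. A backward error analysis on drift-free methods

Discard the queries of weight zero, as permitted by Appendix A. Being drift-free then means that $R_0s=\kappa(s)\mathbf 1$ for a linear functional $\kappa$ on contrasts. Put $c=R_0\mathbf 1$, and write $sc$ for the entrywise product.

**Lemma 8.** *Suppose that $R_0s=\kappa(s)\mathbf 1$ and $\langle s,c\rangle=-\kappa(s)$ for all contrasts. Then (3) holds with*

$$\gamma=\varphi'(1)+\mathbb E\langle s,R_0(sc)\rangle, \tag{10}$$

*where $s$ has mean square one.*

*Proof.* Let $\mathbf H$ be block diagonal with blocks $H_i=H_{j(i)}$. A number $z\ne1$ near $1$ is an eigenvalue of the round map exactly when $Y=-hK(z)\mathbf HY$ has a nonzero solution. Put $x=-\frac h{z-1}\sum_ib_iH_iY_i$. For small $h$, the equation is equivalent to

$$Y=(I+hR(z)\mathbf H)^{-1}\mathbf 1x,\qquad \frac{z-1}hx=-b^\top\mathbf H(I+hR(z)\mathbf H)^{-1}\mathbf 1x .$$

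Take $(z-1)/h$ as the unknown. At $h=0$ the last matrix is $-H$, and $-\lambda$ is a simple eigenvalue. The implicit function theorem gives a unique analytic branch

$$z=1-h\lambda+h^2z_2+h^3z_3+O(h^4).$$

Along this branch, $(z-1)/h$ is an eigenvalue of $-H+hT-h^2(\lambda T_1+T_2)+O(h^3)$, where

$$T=\sum b_i(R_0)_{il}H_iH_l,\qquad T_1=\sum b_i(R_1)_{il}H_iH_l,$$

$$T_2=\sum b_i(R_0)_{il}(R_0)_{lk}H_iH_lH_k .$$

The perturbation formulas for a simple eigenvalue give

$$z_2=u^\top Tu,\qquad z_3=-u^\top(\lambda T_1+T_2)u+u^\top T(H-\lambda I)^+Tu,$$

where $+$ denotes the pseudoinverse.

Write $H_j=H+W_j$, and apply $\kappa$ entrywise to obtain the symmetric matrix $P=\kappa(W)$. Consistency and the hypotheses say that

$$\sum_ib_iW_i=0,\qquad\sum_l(R_0)_{il}W_l=P,\qquad\sum_ib_ic_iW_i=-P .$$

It follows that $T=\langle\mathbf 1,c\rangle H^2+HP-PH$. So $z_2$ does not depend on $W$, and

$$u^\top T(H-\lambda I)^+Tu=-(Pu)^\top(H-\lambda I)Pu. \tag{11}$$

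Now sort $T_1$ and $T_2$ by degree in $W$. The terms of degree zero are those of the IID problem. The terms of degree one vanish under $\mathbb E$. The cubic term of $T_2$ is $\sum_ib_iW_iP^2=0$. The quadratic terms of $T_1$ and $T_2$ are, respectively,

$$\sum b_i(R_1)_{il}W_iW_l\qquad\text{and}\qquad HP^2-PHP+\sum b_i(R_0)_{il}c_lW_iW_lH .$$

The part $HP^2-PHP$ contributes $(Pu)^\top(H-\lambda I)Pu$ to $z_3$, which cancels (11). By (5), what remains is

$$\mathbb Ez_3-z_3^{\rm iid}=-\lambda\,\mathbb E\sum_{i,l}b_i\big[(R_1)_{il}+(R_0)_{il}c_l\big](W_iu)\cdot(W_lu)=-\frac{\gamma\lambda}m\sum_j\|W_ju\|^2 .$$

Since $\lambda_h=-h^{-1}\log z$, this proves (3). ∎

**Proof of Theorem 3(b).** For a contrast $s$, we have $\langle s,R_0s\rangle=\kappa(s)\langle s,\mathbf 1\rangle=0$. So $\varphi(1)=0$, and $\mathcal P(s,s)=0$ because $S=\infty$. Since $\mathcal P$ is positive semidefinite, $\mathcal P(s,a)=0$ for all $a$. That is,

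$$\langle s,R_0a\rangle=-\kappa(s)\langle\mathbf 1,a\rangle .$$

Taking $a=\mathbf 1$ verifies the hypothesis of Lemma 8. Taking $a=sc$ gives $\langle s,R_0(sc)\rangle=\kappa(s)^2\ge0$. Hence $\gamma\ge\varphi'(1)$. Divide (2) by $z-1$ and let $z\downarrow1$ to get $\varphi'(1)\ge\frac14$.

For the equality case, use the Herglotz representation of the nonnegative harmonic function $\operatorname{Re}\varphi$. For real $z>1$,

$$\varphi(z)=\int_{|\zeta|=1}\frac{z^2-1}{|z-\zeta|^2}\,d\nu(\zeta),$$

where $\nu$ is a positive measure of mass $\varphi(\infty)\ge\frac12$. Monotone convergence gives $\varphi'(1)=\int2|1-\zeta|^{-2}d\nu$. This equals $\frac14$ only if $\nu$ is a mass $\frac12$ at $-1$, which gives the stated $\varphi$. ∎

**Proof of Theorem 3(c).** By symmetry, $\kappa(s)$ and $\langle s,c\rangle$ are linear functionals on contrasts that are invariant under relabeling. Both are therefore zero, and Lemma 8 applies.

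For $0<t\le1$, inequality (2) and Taylor's theorem give

$$\frac t4-\frac{t^2}8-\frac1S\le\varphi(1+t)\le\varphi'(1)t+\frac{\Theta-1}2t^2 .$$

With $t=(\Theta S)^{-1/2}$, this yields $\varphi'(1)\ge\frac14-2\sqrt{\Theta/S}$.

Next, $R_0s=0$ gives $\mathcal P(s,s)=2/S$ and

$$\mathcal P(s,sc)=\langle s,R_0(sc)\rangle+\tfrac2S\langle s,sc\rangle .$$

Since $|c_i|\le M$ and $\mathbb E|s_is_l|\le1$, we have $\mathbb E\mathcal P(sc,sc)\le2M^3+2M^2/S\le4M^3$. The Cauchy–Schwarz inequality for $\mathcal P$ gives

$$\big|\mathbb E\langle s,R_0(sc)\rangle\big|\le\sqrt{8M^3/S}+2M/S\le5\sqrt{M^3/S}. \tag{12}$$

Insert both bounds in (10). ∎

**Proof of Corollary 4.** Suppose the method has order three. On the problem of Theorem 3(a), the state $\Psi_h(0)=O(h)$ is fixed by $\Phi_h$ up to $O(h^4)$. Thus (8) holds up to $O(h^3)$, and (9) follows. The output is $O(h^3)$, so $\sigma=0$ for every contrast. The method is therefore drift-free.

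Now take a quadratic problem with $(H_j-H)u\ne0$ for some $j$. Here $\Phi_h$ is linear. Differentiating the order condition at $0$ shows that $v_h=D\Psi_h(0)u$ satisfies

$$\Phi_hv_h=z^{\rm ref}v_h+O(h^4),\qquad v_h\to\xi\otimes u,$$

where $z^{\rm ref}$ is $e^{-h\lambda}$ or $(1-h\lambda/E)^E$.

The eigenvalue $1$ of $\Phi_0$ is semisimple, and the first-order perturbation on its eigenspace is $-H$. Since $\lambda$ is simple, the left eigenvector for $e^{-h\lambda_h}$ can be normalized to converge to $\psi\otimes u$ (Kato 1966, II.2.3). Pairing with it gives $e^{-h\lambda_h}=z^{\rm ref}+O(h^4)$.

This holds for every relabeling and for the IID problem. So $\mathbb E\lambda_h-\lambda_h^{\rm iid}=O(h^3)$, contradicting Theorem 3(b). ∎

**SCAFFOLD.** With unit server step, SCAFFOLD is symmetric, has $b_i=1/(mE)$ and $c_k=k/E$, and satisfies $R_0s=0$. So Lemma 8 applies without any stability assumption. On inputs with zero mean over clients,

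$$(K(z)G)_k=\frac1E\sum_{l<k}G_l-\frac k{Ez}\hat G .$$

Here $\hat G=G_0$ in Option I of Karimireddy et al., and $\hat G=\frac1E\sum_lG_l$ in Option II. As $E\to\infty$, $\varphi'(1)\to\frac12$. The second term of (10) tends to $\int_0^1\frac{t^2}2dt=\frac16$ and $\int_0^1\frac{t^2-t}2dt=-\frac1{12}$, respectively. Thus $\gamma\to\frac23$ and $\gamma\to\frac5{12}$. Since $M$ is bounded, (12) also shows that the stability range of SCAFFOLD stays bounded as $E\to\infty$.

## Appendix D. Analysis of the three algorithms

This appendix proves Theorem 5. Each method is symmetric by construction. Its linear part therefore splits into a *mean mode*, on inputs shared by all clients, and a *contrast mode*, on inputs with zero mean over clients.

**FedSplit.** The map $a_j\mapsto r_j$ is a reflected proximal map, which is nonexpansive for every convex loss. The server map is an isometry. So the method is unconditionally stable.

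In the mean mode $a\leftarrow a-G$, and in the contrast mode $a\leftarrow G-a$. The method is therefore consistent, and

$$\varphi(z)=\frac12-\frac1{z+1}=\frac{z-1}{2(z+1)} .$$

There is one query per client, so $R_0s=\varphi(1)s=0$ and $c$ is constant. Hence $\gamma=\varphi'(1)=\frac14$.

For the order, let $\zeta_j=\nabla\mathcal L_j-\nabla\mathcal L$. Start from $a_j=\omega+\frac h2\zeta_j(\omega)$ and output $\bar a$. Then $Y_j=\chi_{h/2}(\omega)+O(h^2)$. By the midpoint rule, the new mean is $\chi_h(\omega)+O(h^3)$. The new deviation from the mean is

$$h\zeta_j(\chi_{h/2}(\omega))-\tfrac h2\zeta_j(\omega)+O(h^3)=\tfrac h2\zeta_j(\chi_h(\omega))+O(h^3).$$

This is order two.

**Stability of method (4).** Drop the client index, and recall that $\Gamma=\frac1E\sum_kG_k$. Direct expansion gives

$$(1-\alpha)(y_{k+1}-y_k)+2\alpha(v_k-a)=-2\alpha G_k,$$

$$(1-\alpha)\|y_{k+1}\|^2+\alpha\|2v_k-a\|^2=(1-\alpha)\|y_k\|^2+\alpha\|a\|^2-4\alpha\,G_k\cdot(x_k-\alpha G_k).$$

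Sum over $k$, divide by $1-\alpha=\alpha E$, and apply Jensen's inequality to $r$. We obtain

$$(y_E-y_0)+(r-a)=-2\Gamma, \tag{13}$$

$$\|y_E\|^2+\|r\|^2\le\|y_0\|^2+\|a\|^2-\frac4E\sum_kG_k\cdot(x_k-\alpha G_k). \tag{14}$$

If $S=1/\alpha$, every term of the last sum is nonnegative. The server map is nonexpansive. So $\mathcal E=\sum_j(\|y_{0,j}\|^2+\|a_j\|^2)$ does not increase, and the method is $(E+1)$-stable.

**Consistency of method (4).** We have

$$y_{k+1}=(1-2\alpha)y_k+2\alpha(a-G_k). \tag{15}$$

Put $\rho=(1-2\alpha)^E\in[0,e^{-2}]$. With zero gradients, a fixed state has $y_0=a=r$ at each client, and the server step then forces consensus. So the eigenspace of $V$ for $1$ is one-dimensional. The powers of $V$ are bounded by (14), so this eigenvalue is simple. By (13), the client mean of $(y_0+a)/2$ decreases by $\bar\Gamma$ in each round. Hence $b_i=1/(mE)$.

**The constant of method (4).** In the contrast mode, the response to an input $z^nG$ satisfies

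$$y_E=zy_0,\qquad r=-za/\theta,\qquad\frac1E\sum_kx_k=\frac{r+a}2+\alpha\Gamma .$$

At $z=1$, equation (13) gives $a=(1-\alpha)\Gamma$, and so $\sum_kx_k=0$ for every input. The second term of (10) therefore vanishes. If $G_k\equiv G$, then $y_k=-\alpha G$ and $x_k=0$ for all $k$. So the method is drift-free.

For $G_k\equiv G$ and general $z$, equation (15) gives

$$(z-1)y_0=f(z)(a-G),\qquad f(z)=\frac{(1-\rho)(z-1)}{z-\rho}.$$

Solving (13) for $a$, we find

$$\varphi(z)=\frac{(2-f(z))(z/\theta-1)}{2(1+z/\theta-f(z))}-\alpha .$$

Since $f(1)=0$ and $f'(1)=1$, differentiation gives $\gamma=\varphi'(1)=\frac12-\alpha^2$. On $[1,2]$ we have $0\le f\le1$, the first two derivatives of $f$ are uniformly bounded, and $1\le1/\theta\le3$. Hence $\Theta=O(1)$.

To bound $M$, note from (15) that each $x_k$ is a convex combination of $y_0$, $a$ and the vectors $a-G_l$. Also,

$$(z-\rho)y_0=(1-\rho)(a-\tilde G),$$

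where $\tilde G$ is a fixed convex combination of the $G_l$. In the contrast mode at $z=1$, this bounds $x_k$ by $2\max_l\|G_l\|$. In the mean mode $r=za$, and (13) gives

$$a=\frac{(1-\rho)\tilde G-2\Gamma(z-\rho)/(z-1)}{z+1-2\rho},\qquad y_0=-a-\frac{2\Gamma}{z-1}.$$

The constant Laurent coefficients at $z=1$ are $O(\max_l\|G_l\|)$, uniformly in $\rho\le e^{-2}$. Thus $M=O(1)$.

**The long-memory variant.** Put $\nu=\alpha/2$ and $\gamma_0=\frac12-\alpha^2$. The new variables add only the eigenvalues $0$ and $1-\nu$ to $V$, and they leave the mean mode of $K$ unchanged. In the contrast mode,

$$e=q(z)\Gamma,\qquad q(z)=\frac{\nu(z-1)}{z(z-1+\nu)} .$$

Since $q(1)=0$, the matrix $R_0$ is unchanged. The method is thus still drift-free, $M$ is the same, and the second term of (10) is still zero. The function $\varphi$ becomes $\varphi-\gamma_0q$. Since $q'(1)=1$ and $|q''|=O(1/\nu)$ on $[1,2]$, we get $\gamma=0$ and $\Theta=O(E)$.

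It remains to prove stability for $S=1/(2\alpha)$. Now $G_k\cdot(x_k+\gamma_0e)\ge2\alpha\|G_k\|^2$. Since $\gamma_0\le\frac12$,

$$G_k\cdot(x_k-\alpha G_k)\ge\frac\alpha2\|G_k\|^2-\frac{\|e\|^2}{8\alpha}.$$

With squared norms summed over clients, (14) gives

$$\mathcal E^{n+1}\le\mathcal E^n-2\alpha\|\Gamma^n\|^2+\frac{\|e^n\|^2}{2\alpha}.$$

The sequence $\mu$ is an exponential moving average of the centered $\Gamma$, and centering does not increase the norm. Young's convolution inequality therefore gives

$$\sum_{t\le n}\|e^t\|^2\le2(2\nu)^2\sum_{t\le n}\|\Gamma^t\|^2+C\|X^0\|^2,$$

with $C$ independent of $n$. Since $2\nu=\alpha$, summing the energy inequality yields

$$\mathcal E^{n+1}+\alpha\sum_{t\le n}\|\Gamma^t\|^2\le C'\|X^0\|^2 .$$

All state variables, and hence all query points, remain bounded. ∎
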